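\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Complete}{\textnormal{\textsc{Complete}}}

\title{Approximating Fixed-Capacity Arc Routing and\\ Weighted $k$-Set Cover within $H_k-\frac18$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the vehicle capacity $k$ is fixed and the fleet is unlimited, the Capacitated Arc Routing Problem (CARP) reduces to weighted $k$-set cover. For small $k$, several of the best known ratios for CARP come from this reduction. The greedy algorithm for weighted $k$-set cover, analyzed by Chv\'atal in 1979, has ratio $H_k=\sum_{i=1}^k\frac1i$, and the later gains over $H_k$ tend to zero as $k$ grows. We give a deterministic polynomial-time $(H_k-\frac18)$-approximation algorithm for every $k\geq2$. As far as we know, this is the first gain by an absolute constant for arbitrary nonnegative weights. For $k=3$, we lower the ratio from $1.792$ to $\frac32$. Both ratios hold for CARP with fixed capacity $k$, even with general integer demands, multiple depots, one-way edges, and direction-dependent costs.
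\end{abstract}

\section{Introduction}
In the \textsc{Capacitated Arc Routing Problem} (CARP) of \citet{golden}, every edge of an undirected graph has a nonnegative cost and a nonnegative integer demand. The edges of positive demand are the \emph{customers}. They must be served by vehicles of capacity $k$, each of which follows a closed walk from a depot. A vehicle serves a customer in full while traversing it, and any number of vehicles may be used. We wish to minimize the total cost of the walks. We speak of \emph{equal-demand CARP} if every customer has demand one, and of \emph{general CARP} otherwise. If all customers are loops of cost zero, we obtain the \textsc{Capacitated Vehicle Routing Problem} (CVRP). Road networks also lead to versions with several depots~\citep{yu}, and to \emph{mixed} and \emph{windy} versions, which have one-way edges and direction-dependent costs~\citep{bevern}.

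A vehicle serves at most $k$ customers. For fixed $k$, we can therefore list all groups of customers that fit in one vehicle and compute the cost of each group. What remains is the \textsc{Weighted $k$-Set Cover Problem}, which asks for a minimum-weight cover of a ground set by given sets of size at most $k$.

We study approximation algorithms for fixed capacity. A \emph{$\rho$-approximation algorithm} runs in polynomial time and returns a solution of cost at most $\rho$ times the optimum. We write $H_k=\sum_{i=1}^k\frac1i$ and $H_0=0$.

\subsection{Related work}
For equal-demand CARP, \citet{jansen} obtained the ratio $\frac52-\frac{3}{2k}$ by tour partitioning. \citet{zxarc}, whose paper is the starting point of this work, improved it to $\frac52-\Theta(\frac1{\sqrt k})$ and drew attention to the gap between the ratios known for CARP and for CVRP. Using matroid parity, \citet{zxparity} then obtained the ratio $2$ for all capacities. For general CARP, the ratio $\frac72$ of \citet{jansen} was improved by \citet{zxparity}, and then to $\frac52$ by \citet{wang}.

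For small capacities, set cover gives better bounds. For CARP with $k=3$, the best ratio recorded by \citet{zxarc} is the set cover ratio $1.792$, even with equal demands. In contrast, CVRP with $k=3$ has a $\frac32$-approximation algorithm based on cycle packings~\citep{zxfixed}. For general CARP, the set cover ratio is below $\frac52$ for all $k\leq6$. For multi-depot CVRP, \citet{zxmulti} noted that it was the best known ratio for $3\leq k\leq11$ and proposed improving it. For arbitrary capacity, multi-depot CVRP admits the ratio $\frac{10}3$ with unit demands and $3.792$ with general demands~\citep{zxparity}.

We now turn to set cover itself. \citet{chvatal} proved that the greedy algorithm has ratio $H_k$. Unless $\mathrm{P}=\mathrm{NP}$, no ratio below $\ln k-O(\ln\ln k)$ is possible~\citep{trevisan}, so only the lower-order terms can be improved.

For unit weights, constant gains have long been known. \citet{ghy} obtained $H_k-\frac16$ by stopping the greedy algorithm early and finishing with a matching. \citet{duh} obtained $H_k-\frac12$, and further gains are due to \citet{ack} and \citet{fureryu}. \citet{fujito} treated weights $1$ and $2$.

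For arbitrary weights, \citet{hassin} obtained $H_k-\frac{k-1}{k^9}$. Up to an arbitrarily small error, the local search algorithms of \citet{gupta} achieve
\begin{equation}\label{eq:previous}
\min\Big\{H_k-\frac1{8k},\ H_k-\sum_{i=1}^k\frac{\ln i}{8ki}\Big\}=H_k-\Theta\Big(\frac{\ln^2k}{k}\Big).
\end{equation}
This is the best previous bound that we know of.

\subsection{Our results}
We give deterministic algorithms for weighted $k$-set cover with
\begin{itemize}
\item ratio $\frac32$ for $k=3$ (Theorem~\ref{thm:three}), and
\item ratio $H_k-\frac18$ for every $k\geq2$, in time polynomial in the input size even if $k$ is part of the input (Theorem~\ref{thm:main}).
\end{itemize}
For fixed $k$, the same ratios follow for general CARP and CVRP, including their multi-depot, mixed, and windy versions. For small $k$ the gain is larger than $\frac18$, as Table~\ref{tab:ratios} shows.

\begin{table}[ht]
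\centering
\begin{tabular}{lccccccc}
\hline
$k$ & 3 & 4 & 5 & 6 & 7 & 8 & general $k$\\
\hline
\citet{gupta} & 1.792 & 2.051 & 2.249 & 2.416 & 2.558 & 2.684 & $H_k-\Theta(\ln^2k/k)$\\
This paper & \textbf{1.500} & \textbf{1.874} & \textbf{2.091} & \textbf{2.269} & \textbf{2.419} & \textbf{2.550} & $H_k-1/8$\\
\hline
\end{tabular}
\caption{Ratios for weighted $k$-set cover, and hence for CARP with fixed capacity $k$, rounded up.}
\label{tab:ratios}
\end{table}

In particular, CARP with $k=3$ now has the same ratio as CVRP, for both equal and general demands. For general CARP, we improve all bounds known to us for $3\leq k\leq7$. For multi-depot CVRP, we improve the set cover bound in the whole range singled out by \citet{zxmulti}, and our ratio stays below $\frac{10}3$ up to $k=17$. With one depot and symmetric costs, we claim no improvement for general demands and $k\geq8$, or for equal demands and $k\geq4$.

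Our algorithm selects sets one at a time and then finishes with a matching, as \citet{ghy} did for unit weights. A matching is useful when the sets of an optimal cover have only a few uncovered elements each. With arbitrary weights, the greedy algorithm need not offer such a moment, since it may finish the cheap optimal sets before it touches the expensive ones. We therefore draw each set from an optimal solution of the covering linear program (LP), which we solve again after every draw. This covers every element at rate at least one, whatever the weights, and so puts all optimal sets on a common clock.

Two more ingredients are needed. First, raising the weight of every triple by the factor $\frac32$ makes the problem with sets of size at most three exactly solvable by the simplex matching algorithm of \citet{simplex}. Second, the resulting bound on the finishing cost is not concave in the number of uncovered elements, so a draw that covers several elements of an optimal set may skip the sizes at which we gain. A suitable random stopping time removes this difficulty.

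Alternating between solving an LP and drawing one object is the iterative randomized rounding of \citet{byrka}. Sampling routes from an LP before finishing by another method was used for CVRP by \citet{friggstad}. Potentials that multiply the weight of a set by a concave function of its size appear in \citet{gupta}. Our derandomization follows the idea of \citet{buchbinder} of maintaining a distribution with small support.

\section{Preliminary}
All costs and weights are nonnegative rationals. We define CARP in a form that includes all the versions above. Each edge of a graph $G=(V,E)$ may be traversed in one or both directions and has a cost for each permitted direction. A nonempty set of vertices is designated as \emph{depots}. A \emph{tour} is a closed walk that starts and ends at the same depot and respects the permitted directions. Its cost is the sum of the costs of its traversals.

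\begin{definition}[CARP]\label{def:carp}
Given $G$, its depots, a set of customers $E^*\subseteq E$ with demands $d(e)\in\mathbb{Z}_{\geq1}$, and a capacity $k\in\mathbb{Z}_{\geq1}$, find a collection of tours and assign each customer to one of them such that
\begin{enumerate}
\item[(1)] each tour traverses all customers assigned to it;
\item[(2)] the customers assigned to each tour have total demand at most $k$;
\item[(3)] the total cost of the tours is minimized.
\end{enumerate}
\end{definition}

We assume that a feasible solution exists.

\begin{definition}[Weighted $k$-set cover]
Given a set $X$ of $n$ elements, a family $\cS$ of subsets of size at most $k$ whose union is $X$, and weights $w(S)$ for $S\in\cS$, find a subfamily $\cC\subseteq\cS$ that covers $X$ and minimizes $w(\cC)=\sum_{S\in\cC}w(S)$.
\end{definition}

The following reduction is standard (see~\citealp{zxarc,zxfixed}). We include the proof to show that it needs neither symmetry nor a single depot.

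\begin{lemma}\label{lem:reduction}
For fixed $k$, a $\rho$-approximation algorithm for weighted $k$-set cover yields a $\rho$-approximation algorithm for CARP with capacity $k$.
\end{lemma}
\begin{proof}
Let $X=E^*$. Let $\cS$ consist of the nonempty sets $S\subseteq E^*$ of total demand at most $k$ that can be traversed by one tour, and let $w(S)$ be the minimum cost of such a tour. Every such set has size at most $k$. To compute $w(S)$, we try all depots, all orders of $S$, and all permitted directions, and join consecutive traversals by shortest paths. For fixed $k$, the construction takes polynomial time.

A solution to CARP gives a cover of no larger weight. Conversely, given a cover, we take a cheapest tour for each of its sets and assign each customer to the tour of one set containing it. This is a solution to CARP whose cost is the weight of the cover.
\end{proof}

From now on, we work with a set cover instance $(X,\cS,w)$ and assume w.l.o.g.\ that $k\leq n$. For $U\subseteq X$, let $\LP(U)$ denote the linear program
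\[
\min\ \sum_{S\in\cS}w(S)x_S\qquad\text{subject to}\qquad\sum_{S\ni e}x_S\geq1\quad(e\in U),\qquad x\geq0,
\]
in which $x_S$ is fixed to zero if $S\cap U=\emptyset$. We fix a deterministic polynomial-time LP algorithm and write $x(U)$ for the optimal solution that it returns. We also write $\|x\|=\sum_Sx_S$. Note that $x(\emptyset)=0$, and that $\|x(U)\|\geq1$ if $U\neq\emptyset$.

A function $F$ on consecutive integers is \emph{concave} if its increments $F(N)-F(N-1)$ are nonincreasing in $N$.

\section{The Algorithms}
We begin with the known matching algorithm that we use as a subroutine.

\subsection{The previous simplex matching algorithm}
Consider a hypergraph whose edges have size two or three and have nonnegative costs $c$. A \emph{perfect matching} is a set of edges that partitions the vertices. The hypergraph satisfies the \emph{simplex condition} if, for every edge $\{u,v,y\}$, its three pairs are also edges and
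\[
c(\{u,v\})+c(\{v,y\})+c(\{u,y\})\leq2c(\{u,v,y\}).
\]

\begin{lemma}[\citealp{simplex}]\label{lem:simplex}
If such a hypergraph satisfies the simplex condition and has a perfect matching, then a minimum-cost perfect matching can be found in deterministic polynomial time.
\end{lemma}

\subsection{Our algorithm}
We first describe a procedure $\Complete(U)$ that covers a given set $U\subseteq X$. Call a nonempty set $A\subseteq U$ a \emph{piece} if $|A|\leq3$ and $A$ is contained in a member of $\cS$. Let $S_A$ be a member of minimum weight containing $A$, and define
\[
\widehat w(A)=\begin{cases}w(S_A)&\text{if }|A|\leq2,\\[2pt] \frac32w(S_A)&\text{if }|A|=3.\end{cases}
\]
The procedure finds a partition $\cP$ of $U$ into pieces that minimizes $\widehat w(\cP)=\sum_{A\in\cP}\widehat w(A)$, and returns $\{S_A\mid A\in\cP\}$. We show in Lemma~\ref{lem:complete} that simplex matching finds this partition. For $U=\emptyset$, it returns the empty family.

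The main algorithm maintains the family $\cC$ of selected sets and the set $U$ of uncovered elements. In each iteration, it draws one set with probability proportional to $x(U)$. It tries to finish with $\Complete$ at the start and after every draw, and keeps the best cover. See Algorithm~\ref{alg}. A deterministic version is given in Section~\ref{sec:derandomization}.

\begin{algorithm}[ht]
\caption{The approximation algorithm for weighted $k$-set cover}
\label{alg}
\textbf{Input:} An instance $(X,\cS,w)$.\\
\textbf{Output:} A cover of $X$.
\begin{algorithmic}[1]
\State Set $\cC\gets\emptyset$ and $U\gets X$, and record the cover $\Complete(X)$.
\While{$U\neq\emptyset$}
\State Compute $x=x(U)$, and draw one set $S\in\cS$ with probability $x_S/\|x\|$.
\State Set $\cC\gets\cC\cup\{S\}$ and $U\gets U\setminus S$.
\State Record the cover $\cC\cup\Complete(U)$.
\EndWhile
\State \Return a recorded cover of minimum weight.
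\end{algorithmic}
\end{algorithm}

Every draw covers a new element, so there are at most $n$ iterations.

\section{Performance Analysis}\label{sec:analysis}
Fix an optimal cover $\cO$, and let $\OPT=w(\cO)$. We first bound the cost of $\Complete$, which settles the case $k=3$. We then bound the effect of one draw, and finally combine the two bounds by a potential function.

Define $g(0)=0$ and $g(N)=\max\{1,\frac N2\}$ for integers $N\geq1$.

\begin{lemma}\label{lem:complete}
For every $U\subseteq X$, the procedure $\Complete(U)$ can be implemented in deterministic polynomial time, and it returns a cover of $U$ of weight at most $\sum_{O\in\cO}g(|O\cap U|)\,w(O)$.
\end{lemma}
\begin{proof}
Let $U'=\{e'\mid e\in U\}$ be a disjoint copy of $U$. We build a hypergraph on $U\cup U'$. For each piece $A$ of size two or three, both $A$ and its copy are edges of cost $\widehat w(A)$. For each $e\in U$, the pair $\{e,e'\}$ is an edge of cost $2\widehat w(\{e\})$. The latter edges form a perfect matching.

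If $A$ is a piece of size three, then each of its pairs is a piece of cost at most $w(S_A)$. The three pairs thus cost at most $3w(S_A)=2\widehat w(A)$ in total. Hence the simplex condition holds, and Lemma~\ref{lem:simplex} applies.

A perfect matching corresponds to two partitions $\cP$ and $\cP'$ of $U$ into pieces that have the same singletons, and its cost is $\widehat w(\cP)+\widehat w(\cP')$. Any partition into pieces can be used as both $\cP$ and $\cP'$. Therefore, the cheaper of the two partitions given by a minimum-cost perfect matching minimizes $\widehat w$.

It remains to exhibit a cheap partition. Assign each element of $U$ to one member of $\cO$ containing it. Suppose that $O$ receives $j\geq1$ elements. If $j=1$, we use a singleton. If $j$ is even, we use $\frac j2$ pairs. If $j\geq3$ is odd, we use one triple and $\frac{j-3}2$ pairs. In every case, these pieces have total $\widehat w$-value at most $g(j)w(O)\leq g(|O\cap U|)w(O)$. Since $w(S_A)\leq\widehat w(A)$ for every piece $A$, the lemma follows.
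\end{proof}

\begin{theorem}\label{thm:three}
There are deterministic $\frac32$-approximation algorithms for weighted $3$-set cover and for CARP (Definition~\ref{def:carp}) with capacity $3$.
\end{theorem}
\begin{proof}
Return $\Complete(X)$. Since $g(N)\leq\frac32$ for $N\leq3$, the result follows from Lemmas~\ref{lem:complete} and~\ref{lem:reduction}.
\end{proof}

The same argument shows that $\Complete(X)$ is optimal for $k\leq2$. For larger $k$, we need to analyze the draws.

\begin{lemma}\label{lem:draw}
Let $U\subseteq X$ and $x=x(U)$, and let $F$ be a nondecreasing concave function on $\{0,\dots,k\}$. Then
\begin{enumerate}
\item[(1)] $\sum_{S\in\cS}x_Sw(S)\leq\sum_{O\in\cO:\,O\cap U\neq\emptyset}w(O)$;
\item[(2)] for every $O\in\cO$ with $N=|O\cap U|\geq1$,
\[
\sum_{S\in\cS}x_S\Big(F(N)-F\big(|(O\cap U)\setminus S|\big)\Big)\geq N\big(F(N)-F(N-1)\big).
\]
\end{enumerate}
\end{lemma}
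\begin{proof}
The members of $\cO$ that meet $U$ form a feasible solution of $\LP(U)$, which proves (1).

For (2), let $a=F(N)-F(N-1)\geq0$. By concavity, $F(N)-F(N-j)\geq ja$ for $0\leq j\leq N$. Thus the left side is at least
\[
a\sum_{S\in\cS}x_S|S\cap O\cap U|=a\sum_{e\in O\cap U}\ \sum_{S\ni e}x_S\geq aN.\qedhere
\]
\end{proof}

The function $g$ has increments $1,0,\frac12,\frac12,\dots$, so Lemma~\ref{lem:draw} does not apply to it. The key lemma below links $g$ to a sequence of concave functions. To state it, define
\begin{equation}\label{eq:D}
D(0)=0\qquad\text{and}\qquad D(N)=H_N-\frac{12+5N}{17}\quad\text{for }N\geq1,
\end{equation}
and, for $k\geq4$,
\begin{equation}\label{eq:rho}
\rho_k=H_k-\sum_{N=0}^k\binom kN\Big(\frac3k\Big)^N\Big(1-\frac3k\Big)^{k-N}D(N)+\frac1{5000}.
\end{equation}
Our entries for $4\leq k\leq8$ in Table~\ref{tab:ratios} are the values $\rho_k$, rounded up.

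\begin{lemma}\label{lem:key}
For every $k\geq4$, one can compute, in time polynomial in $k$, positive rationals $\lambda_1,\dots,\lambda_m$ and functions $F_0,\dots,F_m:\{0,\dots,k\}\to\mathbb{Q}$ such that
\begin{enumerate}
\item[(1)] $F_0=g$, and $F_i(0)=0$ for all $i$;
\item[(2)] $F_i$ is nondecreasing and concave for $1\leq i\leq m$;
\item[(3)] $1+\lambda_i\big(F_{i-1}(N)-F_i(N)\big)\leq N\big(F_i(N)-F_i(N-1)\big)$ for $1\leq i\leq m$ and $1\leq N\leq k$;
\item[(4)] $F_m(k)\leq\rho_k<H_k-\frac18$.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof does not involve the instance and is given in Section~\ref{sec:key}.
\end{proof}

We use these numbers to choose one of the recorded covers at random. Consider the following \emph{clocked process}. Its states are triples $\sigma=(\cC,U,i)$, where $U$ is the set of elements not covered by $\cC$ and $0\leq i\leq m$. It starts at $(\emptyset,X,m)$. A state with $i=0$ is \emph{final} and does not change. From a state with $i\geq1$, writing $x=x(U)$, it moves
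\begin{itemize}
\item to $(\cC,U,i-1)$ with probability $\lambda_i/(\lambda_i+\|x\|)$;
\item to $(\cC\cup\{S\},U\setminus S,i)$ with probability $x_S/(\lambda_i+\|x\|)$, for each $S\in\cS$.
\end{itemize}
Each such move decreases $|U|+i$, so the state is final after $n+m$ steps. The \emph{potential} of a state is
\begin{equation}\label{eq:potential}
\Phi(\cC,U,i)=w(\cC)+\sum_{O\in\cO}F_i(|O\cap U|)\,w(O).
\end{equation}

\begin{lemma}\label{lem:potential}
For $k\geq4$, the following statements hold.
\begin{enumerate}
\item[(1)] The initial state has potential at most $\rho_k\cdot\OPT$.
\item[(2)] From any state, one step does not increase the expected potential.
\item[(3)] In a final state, the cover $\cC\cup\Complete(U)$ has weight at most $\Phi(\cC,U,0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement (1) holds because $F_m(|O|)\leq F_m(k)\leq\rho_k$ for every $O\in\cO$. Statement (3) follows from $F_0=g$ and Lemma~\ref{lem:complete}.

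For (2), consider a state $\sigma=(\cC,U,i)$ with $i\geq1$, and let $\sigma'$ be the next state. Write $x=x(U)$ and $N_O=|O\cap U|$. A set $O$ with $N_O=0$ contributes zero to the sum in (\ref{eq:potential}) both before and after the step. Letting $O$ range over the members of $\cO$ with $N_O\geq1$, we have
\begin{align*}
&(\lambda_i+\|x\|)\cdot\E\big[\Phi(\sigma')-\Phi(\sigma)\big]\\
&\quad=\sum_Sx_Sw(S)+\lambda_i\sum_Ow(O)\big(F_{i-1}(N_O)-F_i(N_O)\big)\\
&\qquad\quad-\sum_Ow(O)\sum_Sx_S\Big(F_i(N_O)-F_i\big(|(O\cap U)\setminus S|\big)\Big)\\
&\quad\leq\sum_Ow(O)\Big(1+\lambda_i\big(F_{i-1}(N_O)-F_i(N_O)\big)-N_O\big(F_i(N_O)-F_i(N_O-1)\big)\Big)\\
&\quad\leq0,
\end{align*}
where the first inequality is Lemma~\ref{lem:draw} applied to $F_i$, and the second is Lemma~\ref{lem:key}(3).
\end{proof}

\begin{theorem}\label{thm:random}
For weighted $k$-set cover with $k\geq4$, Algorithm~\ref{alg} runs in polynomial time and returns a cover of expected weight at most $\rho_k\cdot\OPT$, where $\rho_k<H_k-\frac18$.
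\end{theorem}
\begin{proof}
The algorithm solves at most $n$ linear programs and calls $\Complete$ at most $n+1$ times.

Given that a step of the clocked process selects a set, it selects $S$ with probability $x_S/\|x\|$, whatever the value of $i$. We can therefore run the process alongside Algorithm~\ref{alg}: separate coins decide whether to decrease $i$, and whenever the process selects a set, it takes the next draw of the algorithm. For the final state $(\cC,U,0)$, the cover $\cC\cup\Complete(U)$ is then one of those recorded by the algorithm. By Lemma~\ref{lem:potential}, its expected weight is at most $\rho_k\cdot\OPT$.
\end{proof}

\begin{remark}
The function $N\mapsto H_N$, used as both $F_{i-1}$ and $F_i$, satisfies Lemma~\ref{lem:key}(3) with equality. Thus, in this analysis, the draws alone give the greedy ratio $H_k$. The gain comes from stopping when an optimal set has about three uncovered elements on average, and this is why it does not vanish as $k$ grows.
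\end{remark}

\section{Proof of Lemma~\ref{lem:key}}\label{sec:key}
Let $F_0=g$ and $F_i(0)=0$ for all $i$, so that property (1) holds. The first step replaces $g$ by a concave function. We set
\[
\lambda_1=\frac75\qquad\text{and}\qquad F_1(N)=\frac{12+5N}{17}\quad\text{for }N\geq1.
\]

\begin{claim}\label{claim:first}
Properties (2) and (3) hold for $i=1$.
\end{claim}
\begin{proof}
The increments of $F_1$ are $1,\frac5{17},\frac5{17},\dots$, which gives (2). For $N=1$, both sides of (3) equal $1$. For $N\geq2$, we have
\[
1+\frac75\Big(\frac N2-\frac{12+5N}{17}\Big)=\frac{2+49N}{170}\leq\frac{50N}{170}=N\big(F_1(N)-F_1(N-1)\big).\qedhere
\]
\end{proof}

The remaining steps imitate a fixed waiting time $t=\ln\frac k3$. Let $\lambda=10^8k^3$, and choose a positive integer $r$ with $|r-\lambda t|\leq1$. Note that $r\leq\lambda k$. We set $m=r+1$ and $\lambda_2=\dots=\lambda_m=\lambda$. For $2\leq i\leq m$ and $1\leq N\leq k$, we define $F_i(N)$ by
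\begin{equation}\label{eq:recurrence}
(N+\lambda)F_i(N)=1+NF_i(N-1)+\lambda F_{i-1}(N).
\end{equation}
The values of $F_i$ have the common denominator $17\prod_{N=1}^k(N+\lambda)^{i-1}$, so all these functions can be computed exactly in time polynomial in $k$.

\begin{claim}\label{claim:rest}
Properties (2) and (3) hold for $2\leq i\leq m$.
\end{claim}
\begin{proof}
Equation~(\ref{eq:recurrence}) is property (3) with equality. To prove (2), write $f_i(N)=F_i(N)-F_i(N-1)$. We show by induction on $i$ that
\[
1=f_i(1)\geq f_i(2)\geq\dots\geq f_i(k)\geq0.
\]
This holds for $i=1$. Let $i\geq2$. Equation~(\ref{eq:recurrence}) reads $Nf_i(N)+\lambda F_i(N)=1+\lambda F_{i-1}(N)$. For $N=1$, it gives $f_i(1)=1$. Subtracting the equations for $N$ and $N-1$, we obtain
\begin{equation}\label{eq:increments}
(N+\lambda)f_i(N)=(N-1)f_i(N-1)+\lambda f_{i-1}(N)\qquad(2\leq N\leq k).
\end{equation}
Hence all $f_i(N)$ are nonnegative. Moreover, $(2+\lambda)f_i(2)\leq1+\lambda$, so $f_i(2)\leq f_i(1)$. For $2\leq N<k$, subtracting (\ref{eq:increments}) for $N+1$ from (\ref{eq:increments}) for $N$ gives
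\[
(N+1+\lambda)\big(f_i(N)-f_i(N+1)\big)=(N-1)\big(f_i(N-1)-f_i(N)\big)+\lambda\big(f_{i-1}(N)-f_{i-1}(N+1)\big).
\]
By induction on $N$, the right side is nonnegative. This completes the induction on $i$.
\end{proof}

It remains to prove property (4). Let $B$ be a binomial random variable with $k$ trials and success probability $\frac3k$. By (\ref{eq:rho}), we have $\rho_k=H_k-\E[D(B)]+\frac1{5000}$.

\begin{claim}\label{claim:value}
It holds that $F_m(k)\leq\rho_k$.
\end{claim}
\begin{proof}
Let $D_i(N)=H_N-F_i(N)$. Then $D_1=D$ by (\ref{eq:D}), and $D_i(0)=0$. Since $NH_N=1+NH_{N-1}$, equation~(\ref{eq:recurrence}) gives
\begin{equation}\label{eq:gain}
D_i(N)=\frac N{N+\lambda}D_i(N-1)+\frac\lambda{N+\lambda}D_{i-1}(N)\qquad(i\geq2,\ N\geq1).
\end{equation}

We solve this recurrence by an auxiliary experiment, which is unrelated to the draws of the algorithm. Take $N$ particles with independent exponential lifetimes of rate $1$, and let $Z_N(s)$ be the number alive at time $s$. Let $\tau$ be an independent exponential time of rate $\lambda$. The first death occurs before $\tau$ with probability $\frac N{N+\lambda}$. By memorylessness, the function $N\mapsto\E[D_{i-1}(Z_N(\tau))]$ satisfies the same recurrence (\ref{eq:gain}) as $D_i$, and it is zero at $N=0$. Hence it equals $D_i$. Applying this $r$ times, again with memorylessness, we obtain
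\[
D_m(k)=\E\big[D(Z_k(T))\big],
\]
where $T$ is a sum of $r$ independent exponential times of rate $\lambda$, independent of the particles.

The time $T$ has mean $r/\lambda$ and variance $r/\lambda^2$. Since $|r-\lambda t|\leq1$ and $r\leq\lambda k$, we have
\[
\E|T-t|\leq\frac{\sqrt r+1}{\lambda}\leq2\sqrt{\frac k\lambda}=\frac1{5000k}.
\]
The increments of $D$ are $0$ for $N=1$ and $\frac1N-\frac5{17}$ for $N\geq2$, so $|D(a)-D(b)|\leq|a-b|$. Given $T$, each particle dies between the times $t$ and $T$ with probability $|e^{-T}-e^{-t}|\leq|T-t|$. Therefore,
\[
\big|D_m(k)-\E[D(Z_k(t))]\big|\leq\E\big|Z_k(T)-Z_k(t)\big|\leq k\cdot\E|T-t|\leq\frac1{5000}.
\]
Since $e^{-t}=\frac3k$, the variable $Z_k(t)$ has the same distribution as $B$. Thus $F_m(k)=H_k-D_m(k)\leq\rho_k$.
\end{proof}

\begin{claim}\label{claim:constant}
It holds that $\rho_k<H_k-\frac18$.
\end{claim}
\begin{proof}
Define $h(0)=0$ and $h(N)=H_N-\frac12$ for $N\geq1$. Its increments are $\frac12,\frac12,\frac13,\frac14,\dots$, so $h$ is nonnegative and concave. By (\ref{eq:D}), we have $D(N)\geq h(N)-\frac7{34}-\frac{5N}{17}$ for all $N\geq0$. Since $\E[B]=3$,
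\begin{equation}\label{eq:Dh}
\E[D(B)]\geq\E[h(B)]-\frac{37}{34}.
\end{equation}

Next, we compare $B$ with a Poisson variable. For integers $a,z\geq0$, concavity gives $h(a+z)\leq h(a)+z\,(h(a+1)-h(a))$, with equality for $z\in\{0,1\}$. So, if $I$ is a Bernoulli variable and $Y$ is a Poisson variable with the same mean, then $\E[h(a+Y)]\leq\E[h(a+I)]$. We replace the $k$ independent Bernoulli summands of $B$, one at a time, by independent Poisson variables of mean $\frac3k$. Their sum is a Poisson variable of mean $3$. As $h\geq0$, we obtain
\[
\E[h(B)]\geq e^{-3}\sum_{N=1}^{12}\frac{3^N}{N!}\Big(H_N-\frac12\Big).
\]
The twelve terms of the sum are at least
\[
1.5,\ 4.5,\ 6,\ 5.3437,\ 3.6112,\ 1.9743,\ 0.9081,\ 0.3608,\ 0.1263,\ 0.0395,\ 0.0111,\ 0.0028,
\]
which add up to $24.3778$. Since $e^{-3}>0.049787$, we have $\E[h(B)]>1.2136$. By (\ref{eq:Dh}) and $\frac{37}{34}<1.0883$, it follows that $\E[D(B)]>0.1253>\frac18+\frac1{5000}$.
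\end{proof}

Claims~\ref{claim:first} and~\ref{claim:rest} give properties (2) and (3), and Claims~\ref{claim:value} and~\ref{claim:constant} give property (4). This proves Lemma~\ref{lem:key}.\qed

\section{A Note on Derandomization}\label{sec:derandomization}
The potential (\ref{eq:potential}) depends on the unknown cover $\cO$, so we cannot use it to select the next set. However, it is a linear combination of $|\cS|+1$ quantities that we can compute. It suffices to preserve their expectations.

\begin{theorem}\label{thm:main}
For every $k\geq2$, weighted $k$-set cover has a deterministic $(H_k-\frac18)$-approximation algorithm whose running time is polynomial in the input size, with an exponent independent of $k$. For $k\geq4$, its ratio is at most $\rho_k$. For every fixed $k\geq2$, the same ratios hold for CARP (Definition~\ref{def:carp}) with capacity $k$.
\end{theorem}
\begin{proof}
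For $k=2$ and $k=3$, the procedure $\Complete(X)$ has ratios $1$ and $\frac32$, which are below $H_k-\frac18$. Let $k\geq4$ and $M=|\cS|$. For a state $\sigma=(\cC,U,i)$ of the clocked process, define
\[
z(\sigma)=\Big(w(\cC),\ \big(F_i(|S\cap U|)\big)_{S\in\cS}\Big)\in\mathbb{Q}^{M+1}.
\]
Since $\cO\subseteq\cS$, the potential $\Phi(\sigma)$ is a fixed linear function of $z(\sigma)$.

We maintain an explicit probability distribution on at most $M+2$ states, initially concentrated on $(\emptyset,X,m)$. In each of $n+m$ rounds, we first apply one step of the clocked process. This gives a distribution $q$ on at most $(M+2)(M+1)$ states. We then replace $q$ by a vertex $p$ of the polytope
\[
\Big\{p\geq0\ \Big|\ \sum_\sigma p_\sigma=1,\quad\sum_\sigma p_\sigma z(\sigma)=\sum_\sigma q_\sigma z(\sigma)\Big\},
\]
where $\sigma$ ranges over the support of $q$. This polytope contains $q$ and has $M+2$ equality constraints, so $p$ has at most $M+2$ positive entries.

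By Lemma~\ref{lem:potential}(2), the step does not increase the expected potential, and the replacement leaves it unchanged. Every state kept after the last round is reachable in $n+m$ steps and is therefore final. By Lemma~\ref{lem:potential}(1), one of these states has potential at most $\rho_k\cdot\OPT$. We compute $\cC\cup\Complete(U)$ for each of them and return the cheapest cover. By Lemma~\ref{lem:potential}(3), its weight is at most $\rho_k\cdot\OPT$.

The number of rounds is polynomial because $m$ is polynomial in $k\leq n$. It remains to check the size of the numbers. The vectors $z(\sigma)$ and the transition probabilities depend only on the state, and their encoding lengths are bounded by one polynomial in the input size. Suppose that the current probabilities have a common denominator $\Delta$. By Cramer's rule, those after the next round have a common denominator $\Delta\Delta'$, where $\log\Delta'$ is bounded by a polynomial in the input size that does not depend on $\Delta$. Thus the encoding lengths grow by at most a polynomial amount per round, and the algorithm runs in polynomial time.

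The statement for CARP follows from Lemma~\ref{lem:reduction}.
\end{proof}

\begin{remark}
Lemma~\ref{lem:reduction} uses the integrality of demands only to bound the number of customers served by a tour. Hence our ratios also hold for an arbitrary capacity $Q$, provided that every demand exceeds $\frac Q{k+1}$ for a fixed $k$. For example, the ratio is $\frac32$ if every demand exceeds $\frac Q4$.
\end{remark}

\section{Conclusion}
We combined iterative randomized rounding with simplex matching to obtain the ratio $H_k-\frac18$ for weighted $k$-set cover with $k\geq2$, and the ratio $\frac32$ for $k=3$. Both carry over to CARP with fixed capacity and an unlimited fleet, including its multi-depot, mixed, and windy versions. We have not optimized the constant $\frac18$, and we do not reach the ratio $H_k-\frac12$ that \citet{duh} obtained for unit weights. Reaching it for arbitrary weights would give the ratio $\frac43$ for both CARP and CVRP with capacity $3$. We also leave open whether CARP with capacity $4$ admits the ratio $\frac32$.

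\end{document}
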